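# Small Candidate Pools for Progressive Multi-model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A progressive method for multi-model estimation accepts or rejects each candidate model as soon as it is sampled. We ask how many candidates such a method must keep in order to compete with the best subset of all it has seen. Consider $n$ data points and $d$-parameter models whose non-negative costs have semialgebraic level sets of bounded degree, with penalties in a bounded range. We give a polynomial-time rule that keeps $O(n+n^d/\alpha^{2d-1})$ candidates and stays within a factor $O(\alpha+\log n)$ of the optimum, for any $\alpha\le\sqrt n$. For $d\ge2$, a pool of linear size thus gives the factor $O(n^{(d-1)/(2d-1)})$. For lines this is $O(n^{1/3})$, below the $\Theta(\sqrt n)$ barrier of one-pass set cover. The factor is optimal for thresholded hyperplane regression with two thresholds, even in random order, and for Gaussian line fitting with two penalty values. On the former instances, a one-pass method that only fuses candidates into one labeling loses a factor $\Omega(\sqrt n)$.

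## 1 Introduction

This paper concerns the cost of forgetting candidate models. Multi-model estimation is commonly posed as facility location: many candidates are sampled from the data, and a subset is selected to minimize an objective $E$ that charges for residuals and for each model used. Delong, Veksler and Boykov [1] proposed to do this *progressively*, in the manner of RANSAC [2]. Their algorithm FÜSAC fuses each candidate into the current labeling and discards whatever the fusion does not use.

When one model is sought, nothing is lost by working this way, since the best candidate so far is all that matters. With several models the situation changes. A candidate that is useless now may become essential once later candidates have explained the surrounding points. So how many candidates must a progressive method keep, if its solution is to remain within a factor $\alpha$ of the best subset of all candidates seen?

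For arbitrary costs the answer is discouraging. The problem contains one-pass set cover, where near-linear memory gives the factor $\Theta(\sqrt n)$ and no better [3,4]. We show that geometric models behave differently. Under a regularity assumption stated in Section 2, which includes $d\ge2$ real parameters per model, the worst-case answer is

$$\Theta\big(n^d/\alpha^{2d-1}\big)\quad\text{candidates for a factor }O(\alpha),\qquad \log n\le\alpha\le n^{\frac{d-1}{2d-1}} .$$

For lines this is $n^2/\alpha^3$, the Szemerédi–Trotter bound on the number of lines through $\alpha$ points, although our data are noisy and no exact incidences are assumed.

The main idea is to change the question put to a new candidate. Fusion asks whether it improves the current labeling. We ask whether a few stored models can *jointly imitate* it. A short greedy run decides this from the cost values alone, and geometry enters only in the analysis.

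Section 2 defines the problem and reviews earlier work. Section 3 gives the algorithm and its guarantee. Section 4 proves matching lower bounds and shows that fusion alone cannot reach them. It also treats noise-free lines with a uniform penalty, where the exponent drops from $1/3$ to $1/4$. Section 5 records what remains open.

## 2 Progressive Minimization of E

We follow the notation of [1]. There are $n$ observations $\{y^i\}_{i\in\mathcal I}$, known in advance. A labeling $\boldsymbol l$ has energy

$$E(\boldsymbol l)=\sum_{i\in\mathcal I}D_i(l_i)+\sum_{m\in\mathcal M(\boldsymbol l)}L(m), \tag{1}$$

where $\mathcal M(\boldsymbol l)$ is the set of labels used. The outlier label $\oslash$ is always available, with $D_i(\oslash)=\tau\in[0,\infty]$ and $L(\oslash)=0$. So that ratios make sense, we assume $D_i(m)\ge0$ and $L(m)>0$ for every model $m$. We write $D_i(R)=\min_{m\in R}D_i(m)$, with $D_i(\{\})=\infty$.

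Candidates arrive one at a time. A *progressive* algorithm maintains a *pool*. It may insert the current candidate and delete any member, but a candidate outside the pool is lost. Its output uses only the pool and $\oslash$, so the sampler is its only source of models. It is *$\alpha$-competitive* if, at all times, its expected energy is at most $\alpha$ times the least energy achievable with the candidates seen so far.

Say that $Z\subseteq\mathbb R^d$ has *degree* at most $\Delta$ if membership in $Z$ is determined by the signs of polynomials whose degrees sum to at most $\Delta$. Let $\lambda(m)$ be $L(m)$ rounded up to a power of two.

**Definition 1.** A family of models is *$d$-parametric*, with $s$ classes, distortion $c\ge1$ and degree $\Delta$, if it splits into $s$ classes with the following properties. On each class $\lambda(\cdot)$ is constant. Moreover, each class has a map $m\mapsto x(m)\in\mathbb R^d$ and functions $F_i:\mathbb R^d\to[0,\infty]$ such that

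$$F_i(x(m))\le D_i(m)\le c\,F_i(x(m)),$$

and every set $\{x: F_i(x)\le z\}$ has degree at most $\Delta$.

For example, take the Gaussian line cost used in [1],

$$D_i(m)=\frac{r_i^2}{2\sigma^2}+\ln(\sqrt{2\pi}\,\sigma), \tag{2}$$

where $r_i$ is the distance from $y^i$ to the line $(\theta,\rho)\in[0,\pi)\times\mathbb R$, and suppose $1\le\sigma\le\sigma_{\max}$. On a class with $\sigma_0\le\sigma<2\sigma_0$, where $\sigma_0\ge1$, put $x(m)=(\tan\frac\theta2,\rho)$ and $F_i=r_i^2/(8\sigma_0^2)+\ln(\sqrt{2\pi}\sigma_0)$. This gives $d=2$, $c=4$, $\Delta=6$ and

$$s=O\big(\log(2\sigma_{\max})\cdot\log(2L_{\max}/L_{\min})\big).$$

Circles ($d=3$) and homographies with transfer error ($d=8$) fit the definition in the same way.

**Related Work on One-Pass Covering.** When all $D_i(m)\in\{0,\infty\}$ and $\tau=\infty$, objective (1) is set cover. Emek and Rosén [3] gave a one-pass $O(\sqrt n)$-approximation in near-linear space and proved it optimal. Chakrabarti and Wirth [4] treated several passes, building hard instances from incidence geometries over finite fields. The trade-off between space and approximation for general set systems is studied in [5,6].

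The closest geometric work is by Har-Peled *et al.* [7]. In near-linear space and a constant number of passes, they match the offline factor up to a constant for discs, axis-parallel rectangles and fat triangles. Their method needs the ranges with few points to decompose into a near-linear number of canonical pieces, and it does not cover thin strips.

One can also discard a candidate whenever a *single* stored model differs from it on at most $\alpha$ points. For covering problems, Haussler's packing bound [8] then limits the pool to $O((n/\alpha)^d)$. For lines and a linear pool, this again gives only $\sqrt n$. We know of no better one-pass guarantee for thin strips, or for general semialgebraic ranges.

Our exponent $2d-1$ is familiar from exact incidences, through Szemerédi–Trotter [9] and its extension to curves by Pach and Sharir [10]. Those theorems require distinct curves to share few points, which fails for inlier sets of noisy models. We rely instead on a partition theorem of Tidor and Yu [11], a descendant of Matoušek's simplicial partitions [12].

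## 3 Our Acceptance Test (*Regret*)

We first note why the test used by FÜSAC must be replaced. By *noise-free lines* we mean distinct points in the plane and line models with $L(m)=\tau=1$, where $D_i(m)=0$ if $y^i$ lies on $m$ and $D_i(m)=1$ otherwise.

**Observation 1.** *On noise-free lines,* FÜSAC *can lose a factor $n/4$.*

Take the points $\{1,\dots,n/2\}\times\{0,1\}$ and present the $n/2$ vertical lines first. All are accepted. Then present the two horizontal lines. Adding one costs 1, and dropping a vertical line afterwards saves 1 but creates an outlier. Both are therefore rejected, although together they have energy 2.

### 3.1 Imitating a Candidate

Fix a candidate $q$, and let $\lambda=\lambda(q)$ and $\psi(z)=\sqrt{\min(1,z/\lambda)}$. The *regret* of replacing $q$ by a set of models $R$ is

$$f_q(R)=\sum_{i\in\mathcal I}\max\big(0,\ \psi(D_i(R))-\psi(c\,D_i(q))\big). \tag{3}$$

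Truncation at $\lambda$ reflects the option of buying a separate model for one point. The square root emphasizes small errors, which will save a logarithmic factor.

Our pool has two parts. The *core* $\mathcal C$ only grows. In addition, each point has an *anchor* $a_i$, the cheapest label for that point alone. Initially $\mathcal C=\{\}$ and $a_i=\oslash$. The integer $\alpha$ is a parameter.

```
OFFER(q)
1  for i ∈ I: if L(q) + D_i(q) < L(a_i) + D_i(a_i) then a_i := q
2  C_q := { m ∈ C : L(m) ≤ λ(q) },   R_0 := {}
3  for t = 1..α do
4      R_t := R_{t−1} ∪ { argmin_{m ∈ C_q} f_q(R_{t−1} ∪ {m}) }
                                          (R_t := {} if C_q is empty)
5  if f_q(R_t) > α²/t for some t ∈ {1..α} then C := C ∪ {q}
```

Whenever a labeling is wanted, we run Hochbaum's greedy algorithm [13] on the pool.

```
SOLVE
1  while some point is unlabeled do
2      choose m in the pool or m = ⊘, and a nonempty set U of
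       unlabeled points, minimizing (L(m) + Σ_{i∈U} D_i(m)) / |U|
3      for i ∈ U: l_i := m,  π_i := the minimized ratio
```

Both procedures take polynomial time. In SOLVE, the best $U$ for a given $m$ is a prefix of the unlabeled points sorted by $D_i(m)$. Neither procedure needs to know $d$, the classes, or the maps $x(\cdot)$.

**Theorem 1.** *Let candidates from a $d$-parametric family arrive in any order, and let $1\le\alpha\le\sqrt n$. The pool never holds more than $n+O_{d,\Delta}(s\,n^d/\alpha^{2d-1})$ models. At any time, for every labeling $\boldsymbol l^*$ by the candidates seen so far and $\oslash$,* SOLVE *returns $\boldsymbol l$ with*

$$E(\boldsymbol l)\le 8c\sum_{i\in\mathcal I}D_i(l_i^*)+(48\alpha+4\ln n+4)\sum_{m\in\mathcal M(\boldsymbol l^*)}L(m). \tag{4}$$

Section 3.2 proves the size bound and Section 3.3 proves (4). Taking $\alpha=\lfloor n^{(d-1)/(2d-1)}\rfloor$ gives the following.

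**Corollary 1.** *For fixed $d\ge2$, $s$, $c$ and $\Delta$, a pool of $O(n)$ models suffices to be $O(n^{\frac12-\frac1{4d-2}})$-competitive. In particular, this holds for one-pass unweighted set cover by any $d$-parameter family of semialgebraic ranges of bounded degree.*

### 3.2 Few Candidates Enter the Core

We begin by showing that the greedy loop finds good imitations whenever they exist at every size. The proof combines the usual greedy inequality [14] with a recurrence of the kind used in greedy approximation [15].

**Lemma 1.** *Suppose that for each $g=1,\dots,\alpha$ some set $Q_g\subseteq\mathcal C_q$ of $g$ models has $f_q(Q_g)\le a/g$. Then $f_q(R_t)\le4a/t$ for $t=1,\dots,\alpha$.*

*Proof.* Write $e_t=f_q(R_t)$, so that $e_1\le a$. Adding all of $Q_g$ to $R_t$ lowers the regret by at least $e_t-a/g$. At each point, the decrease is achieved by a single member of $Q_g$. Some member therefore achieves a $1/g$ share of the total, and

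$$e_{t+1}\le(1-1/g)\,e_t+a/g^2 .$$

Given $e_t\le4a/t$, the right side is at most $4a/(t+1)$ whenever $4g(t+1-g)\ge t(t+1)$. This holds for $g=\lceil(t+1)/2\rceil$, because then $4g(t+1-g)\ge(t+1)^2-1$. □

Next we state the geometric tool. A set $Z$ *splits* a finite set $B$ if it contains some but not all of $B$.

**Theorem 2 ([11], Theorem 1.3 with $k=1$).** *For every finite $X\subset\mathbb R^d$ and $0<\varepsilon<1$, there is a partition $\Pi$ of $X$ into $O_d((\Delta/\varepsilon)^d)$ parts with the following property. For every $Z$ of degree at most $\Delta$, the parts split by $Z$ contain at most $\varepsilon|X|$ points in total.*

One partition serves all sets $Z$, so we may use it for every data point and every cost level at once.

**Lemma 2.** *Each class contributes $O_{d,\Delta}(n^d/\alpha^{2d-1})$ models to the core.*

*Proof.* Let $X$ be the set of core members in one class. They share the same $\lambda$ and $\psi$. For $i\in\mathcal I$ and $0\le z<1$, define

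$$Z_{i,z}=\{m\in X:\ \psi(c\,F_i(x(m)))\le z\}=\{m\in X:\ F_i(x(m))\le\lambda z^2/c\}.$$

By Definition 1, $\psi(D_i(m))\le\psi(cF_i(x(m)))\le\psi(cD_i(m))$ for $m\in X$. So, for $q\in X$ and nonempty $R\subseteq X$,

$$f_q(R)\le\sum_{i\in\mathcal I}\int_0^1\big[\,q\in Z_{i,z}\text{ and }R\cap Z_{i,z}=\{\}\,\big]\,dz. \tag{5}$$

In particular $x(m)=x(q)$ implies $f_q(\{m\})=0$, and the later of two such models would not have entered the core. We may thus regard $X$ as a subset of $\mathbb R^d$.

Apply Theorem 2 with $\varepsilon=\alpha^2/(8n)$. List each part in order of arrival, as $q_1,\dots,q_b$, and call $j$ the *position* of $q_j$. If $Z=Z_{i,z}$ splits this part and $q_j\in Z$, set

$$\operatorname{gap}_Z(q_j)=j-j',$$

where $j'<j$ is the last earlier position with $q_{j'}\in Z$, or $j'=0$ if there is none. In all other cases set $\operatorname{gap}_Z(q_j)=0$.

The gaps in a split part telescope to at most its size. Hence $\sum_{q\in X}\operatorname{gap}_Z(q)\le\varepsilon|X|$ for each $Z=Z_{i,z}$. It follows that

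$$h(q)=\sum_{i\in\mathcal I}\int_0^1\operatorname{gap}_{Z_{i,z}}(q)\,dz\qquad\text{satisfies}\qquad\sum_{q\in X}h(q)\le\varepsilon n|X|.$$

Suppose $|X|>2\alpha|\Pi|$. More than half of the members then have position greater than $\alpha$. One of these, say $q$, has $h(q)\le2\varepsilon n=\alpha^2/4$.

For $1\le g\le\alpha$, let $Q_g$ consist of the $g$ members immediately before $q$ in its part. They all belonged to $\mathcal C_q$ when $q$ arrived. If $Z_{i,z}$ contains $q$ and misses $Q_g$, then it splits the part and the gap of $q$ exceeds $g$. By (5),

$$f_q(Q_g)\le h(q)/g\le\alpha^2/(4g).$$

Lemma 1 now gives $f_q(R_t)\le\alpha^2/t$ for all $t\le\alpha$. So $q$ did not enter the core, a contradiction. Therefore

$$|X|\le2\alpha|\Pi|=O_{d,\Delta}\big(\alpha\,(n/\alpha^2)^d\big).\qquad\square$$

Summing over the classes and adding the $n$ anchors proves the size bound in Theorem 1.

### 3.3 Recovering a Labeling from the Pool

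The prices computed by SOLVE satisfy $E(\boldsymbol l)\le\sum_i\pi_i$. We may assume $E(\boldsymbol l^*)<\infty$. The anchor $a_i$ can always be chosen with $U=\{i\}$, so

$$\pi_i\le\tau\quad\text{and}\quad\pi_i\le L(q)+D_i(q)\ \text{ for every candidate }q\text{ seen}. \tag{6}$$

Furthermore, for every pool member $m$ and every $z>0$,

$$\big|\{i:\ \pi_i>z,\ D_i(m)\le z/2\}\big|\le 2L(m)/z. \tag{7}$$

To see (7), call this set $U$ and suppose it is nonempty. When its first point was labeled, the pair $(m,U)$ was available. Thus $z<L(m)/|U|+z/2$.

**Lemma 3.** *For every candidate $q$ seen so far, whether kept or not,*

$$\sum_{i\in\mathcal I}\max\big(0,\ \pi_i-8c\,D_i(q)\big)\le(48\alpha+4\ln n+4)\,L(q).$$

*Proof.* Let $\lambda=\lambda(q)$. For each $t\le\alpha$, the core contains a set $R_t$ of at most $t$ models, each of penalty at most $\lambda$, with $f_q(R_t)\le\alpha^2/t$. If $q$ entered the core, take $R_t=\{q\}$. Otherwise take the sets built by OFFER.

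The sum to be bounded equals $\int_0^\infty|U(z)|\,dz$, where

$$U(z)=\{i:\ 8c\,D_i(q)\le z<\pi_i\}.$$

By (6), each $i\in U(z)$ has $z<\lambda+z/8$. So $U(z)$ is empty for $z\ge2\lambda$.

Write $z=2\lambda u$ with $0<u<1$. By (7), at most $t/u$ points of $U(z)$ have $D_i(R_t)\le z/2$. Every other point of $U(z)$ contributes at least $\psi(z/2)-\psi(z/8)=\sqrt u/2$ to $f_q(R_t)$. Therefore

$$|U(z)|\le\frac tu+\frac{2\alpha^2}{t\sqrt u}.$$

Choosing $t=\lceil\alpha u^{1/4}\rceil\le\alpha$ gives $|U(z)|\le1/u+3\alpha u^{-3/4}$. For $u<1/n$ we use $|U(z)|\le n$ instead. The integral is then at most $2\lambda(1+\ln n+12\alpha)$, and $\lambda<2L(q)$. □

Apply Lemma 3 to each model $q$ used by $\boldsymbol l^*$, keeping only the terms with $l_i^*=q$. For the outliers of $\boldsymbol l^*$, use $\pi_i\le\tau$. Adding these inequalities gives (4) and completes the proof of Theorem 1.

## 4 Limits of Pools and of Fusion

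The lower bounds below allow randomization and unlimited computation. They follow the standard plan for one-pass covering [3,4]: present many candidates, then cheaply explain everything except the inliers of a hidden few. The work lies in carrying out this plan in real space.

### 4.1 Thresholded Hyperplane Regression

Write $y=(y',y_d)\in\mathbb R^d$. A model is a *slab*

$$\{y:\ b\le y_d-a\cdot y'<b+w\}$$

with slope $a\in\mathbb R^{d-1}$ and width $w$. Its penalty is 1, and its data cost is 0 inside and $\tau$ outside, for any fixed $\tau\in[1,\infty]$. Slabs of two given widths form a $d$-parametric family with $s=2$, $c=1$ and $\Delta=2$.

We also consider algorithms that work by fusion alone. A *crossover-only* algorithm holds $n_{\rm pop}$ labelings, initially all $\oslash$. When it forms a new labeling or its output, each point must take the current candidate, or $\oslash$, or a label that this same point has in a stored labeling. FÜSAC is of this kind with $n_{\rm pop}=1$. The genetic variant in [1] stores its candidates and reuses them, so it is not.

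**Theorem 3.** *For each $d\ge2$ there is $\gamma>0$ such that the following holds for $1\le\alpha\le\gamma\sqrt n$. Suppose an algorithm is $\alpha$-competitive on $n$ points for slabs of two widths, even if only in expectation over a uniformly random arrival order.*

1. *If it is progressive, it needs a pool of size $\Omega_d(n^d/\alpha^{2d-1})$.*
2. *If it is crossover-only, it needs $n_{\rm pop}=\Omega_d((n/\alpha^2)^{d-1})$.*

*Proof.* We use random points and thin slabs, as in Chazelle's lower bound for range searching [16]. Let $K$ be a large constant depending on $d$, and set

$$t=145d^2\alpha,\qquad w=t/n,\qquad\delta=Kt^2/n.$$

For small $\gamma$ we have $w\le\delta\le1$. Let $A=(\delta\mathbb Z\cap[0,1])^{d-1}$, so that $|A|\ge\delta^{-(d-1)}$. The *thin* slabs are those of width $w$, with $a\in A$ and $b\in w\mathbb Z$, that meet the unit cube. For each slope they partition the cube and number at most $d/w+2\le2dn/t$.

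Within the cube, a thin slab has volume at most $w$. Suppose the slopes of two thin slabs differ by $\delta k$, with $k\in\mathbb Z^{d-1}\setminus\{0\}$. On their intersection, $\delta k\cdot y'$ lies in an interval of length $2w$. The intersection therefore has volume at most

$$\frac{2w^2}{\delta\|k\|_\infty}=\frac2{Kn\|k\|_\infty}.$$

Draw $n$ independent uniform points from the cube. Call a data point $y$ of a thin slab $Q$ *clean for $Q$* if

- $Q$ contains fewer than $4t$ other data points, and
- every other thin slab through $y$ contains at most $d$ data points of $Q$.

Condition on $y$ and fix the slope of $Q$. The first property fails with probability at most $1/4$, by Markov's inequality. Each other slope has exactly one slab through $y$. So the second property fails with probability at most

$$\sum_{k\in\mathbb Z^{d-1}\setminus\{0\}}\Big(\frac2{K\|k\|_\infty}\Big)^d.$$

This series converges, and it is at most $1/4$ for large $K$. We may thus fix a point set with at least $n|A|/2$ clean pairs $(y,Q)$.

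Call a thin slab *good* if it has at least $t/(8d)$ clean points. The other slabs account for at most $n|A|/4$ clean pairs, and a good slab contains at most $5t$ points. Hence the number of good slabs is

$$M\ge n|A|/(20t)=\Omega_d(n^d/\alpha^{2d-1}).$$

Choose a good slab $Q^*$ uniformly at random. The candidates are all thin slabs, together with the two slabs of width $d+1$ that adjoin $Q^*$ from above and below. These two cover exactly the data outside $Q^*$, so the optimum is at most 3.

On the other hand, a labeling in which $z$ clean points of $Q^*$ do not have the label $Q^*$ has energy at least $z/d$. Indeed, each such point either pays $\tau\ge1$, or uses another thin slab through it, and that slab contains at most $d$ of these points.

Present the candidates in random order, and consider the moment just before the first wide slab arrives. The algorithm's state is independent of $Q^*$. With probability $1/3$, the slab $Q^*$ has already arrived.

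1. Suppose the pool has size at most $M/6$. With probability at least $1/3-1/6$, the slab $Q^*$ is already lost. The expected final energy is at least $t/(48d^2)$.
2. Suppose $n_{\rm pop}\le|A|/(960d)$. The expected number of points that have the label $Q^*$ in some stored labeling is at most $n\,n_{\rm pop}/M\le t/(48d)$. If $Q^*$ has already arrived, no other point can acquire this label. So the expected value of $z$ for the output is at least $t/(24d)-t/(48d)$, and the expected energy is again at least $t/(48d^2)$.

In both cases the expected energy exceeds $3\alpha$. By averaging, it does so for some fixed $Q^*$. □

Part 1 shows that Corollary 1 is tight in every dimension $d\ge2$. Part 2 shows that fusing into one labeling loses $\Omega(\sqrt n)$, however cleverly each fusion is chosen. For $d=2$, a crossover-only method needs $\Omega(n^{1/3})$ labelings to match a pool of $O(n)$ models.

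Storing a summary other than a pool does not help much either. Take $\tau=1$, present an arbitrary subset of the good slabs, and then present the two wide slabs for $Q^*$. The optimum is at most 3 if $Q^*$ was included, and at least $t/(8d^2)>3\alpha$ otherwise. By the one-way communication bound for indexing [17], even estimating the optimum within a factor $\alpha$, in this order and with success probability $2/3$, takes $\Omega_d(n^d/\alpha^{2d-1})$ bits.

### 4.2 Gaussian Lines

The slabs above have sharp boundaries. The same bound holds for the smooth cost (2) if two different penalties are allowed.

**Theorem 4.** *Let $\alpha$ be an integer with $1\le\alpha\le\sqrt n/10$. For cost (2) with $\sigma=1$, $\tau=n$ and penalties in $\{1,n\}$, an $\alpha$-competitive progressive algorithm for at most $n$ points needs a pool of size $\Omega(n^2/\alpha^3)$.*

*Proof.* We use Elekes's grid [18]. Put $t=6\alpha+1$ and $b=\lfloor n/(2t^2)\rfloor\ge1$. The data are the integer points of $[0,t)\times[0,2tb)$.

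The *expensive* lines, of penalty $n$, have integer slope in $[0,b)$ and integer intercept in $[0,tb)$. There are $M=tb^2=\Omega(n^2/\alpha^3)$ of them, and each contains $t$ data points. Through each data point we also draw a *cheap* line, of penalty 1 and slope $\sqrt2$. It contains no other data point.

Dilate the plane until every non-incident point–line pair has cost at least $n$. Incident pairs cost $\ln\sqrt{2\pi}<1$.

Present all expensive lines. Then choose one of them, $q^*$, uniformly at random, and present the cheap lines of the points not on $q^*$. The optimum is at most $3n$. Without $q^*$, each of its $t$ points either pays at least $n$ or needs an expensive line of its own. A pool of size at most $M/2$ thus gives expected energy at least $tn/2>3\alpha n$. □

### 4.3 Noise-Free Lines with a Uniform Penalty

Theorem 3 uses models of positive width, and Theorem 4 uses unequal penalties. If both are absent, the exponent changes.

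**Theorem 5.** *For noise-free lines on at most $n$ points, a pool of $O(n)$ models suffices to be $O(n^{1/4})$-competitive. Every progressive algorithm with a pool of $O(n)$ models loses a factor $\Omega(n^{1/4}/\sqrt{\log n})$.*

*Proof.* For the upper bound we combine the standard kernel for point–line cover [19] with a threshold rule in the style of [3,4].

For each power of two $K$ with $1\le K\le2n$, call a line *long* if it contains more than $K$ data points. Let $U_K$ be the set of points that lie on no long line of the plane. If the optimum is at most $K$, an optimal solution uses every long line, since otherwise the points of that line would cost at least 1 each. In that case there are at most $K$ long lines and $|U_K|\le K^2$. Both conditions depend only on the data, and we discard in advance each $K$ that violates them.

For each remaining $K$, put $\theta=\sqrt{\min(n,K^2)/K}\le n^{1/4}$. Keep a candidate if it is long, or if it contains at least $\theta$ points of $U_K$ not yet covered by the lines kept for this $K$. At most $K+|U_K|/\theta\le K+K\theta$ lines are kept. Since $K\theta\le\sqrt{nK}$, the total over all $K$ is $O(n)$.

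Now take the $K$ for which the optimum lies in $(K/2,K]$. All long lines have arrived and been kept. Each optimal line has fewer than $\theta$ uncovered points, and the optimal solution leaves at most $K$ points unexplained. The lines kept for this $K$ therefore have energy at most $2K+2K\theta$. We output the best solution over all $K$.

For the lower bound, let the data be $\{0,\dots,k-1\}^2$ with $k=\lfloor\sqrt n\rfloor$ large, and let the pool have size at most $Ck^2$. Put $V=C'\sqrt{k\ln k}$. For a prime $v\in(V,2V]$ and a residue $r$ modulo $v$, let $W_{v,r}$ be the union of the rows whose index is $r$ modulo $v$. It consists of $h\ge k/(4V)$ rows. Its *bundle* is the set of lines of direction $(1,v)$ that meet it.

A bundle has at most $2k$ lines. They cover $W_{v,r}$, and each contains at most $h$ of its points. A line from another bundle contains at most one point of $W_{v,r}$. For the same prime it contains none. For a different prime $v'$, two such points would lie at least $vv'>k$ rows apart.

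By Chebyshev's estimate there are $\Omega(V^2/\log V)$ bundles, which is at least $4Ck$ for a large constant $C'$. Present all bundles. Then choose one uniformly at random, and present the horizontal lines of all rows outside its set $W_{v,r}$. The optimum is at most $3k$.

The pool holds at most $k/4$ lines of the chosen bundle in expectation, and so at most $k/2$ with probability at least $1/2$. In that event, at least $kh/2$ points each cost at least 1. The factor lost is $\Omega(k/V)=\Omega(n^{1/4}/\sqrt{\log n})$. □

After dilating as in Theorem 4 and setting $L=\tau=n$, this lower bound also holds for cost (2) with $\sigma=1$ and a uniform penalty.

## 5 Conclusion

We determined, up to constant factors, the worst-case price of estimating $d$-parametric models progressively with a pool of linear size, for fixed $d\ge2$ and boundedly many classes. The optimal factor $n^{(d-1)/(2d-1)}$ is reached by a greedy test that sees only cost values. Fusion into a single labeling cannot reach it, because a point must be able to return to a stored model that it once passed over.

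These are worst-case results for a black-box sampler, and they say nothing against the speed and accuracy reported in [1]. One natural case remains unsettled. For Gaussian lines with a uniform penalty and a bounded range of $\sigma\ge1$, we show only that the best exponent for a linear pool lies between $1/4$ and $1/3$.
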